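# The Price of Forgetting in Leader-Follower Networks: Fractional Convergence Rates for Memoryless Mean-Field Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a finite-horizon linear quadratic Gaussian team of one leader and $n$ followers, in which no agent has memory. The leader acts on its current state. Each follower acts on its own current state and that of the leader. The known strategy that comes within $\mathcal O(1/n)$ of the centralized optimum filters the leader's past states, and we ask what is lost without them. We assume that the followers are fully actuated and have nondegenerate noises and initial states. We also impose two rank conditions, one on the leader's dynamics and one on the optimal gains. The least loss over all memoryless strategies then lies between $cn^{-\theta}$ and $Cn^{-\theta}\log n$, where $\theta$ is given explicitly by matrix ranks. Every rational number in $[0,1]$ occurs as $\theta$. The upper bound is achieved by a nonlinear strategy that stores an estimate of the mean-field in the low-order digits of the leader's state. Two examples are given in which $\theta=1/3$ and $\theta=1/4$, while the loss of affine memoryless strategies stays bounded away from zero.

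## I. Introduction

Leader-follower networks are a common model for vehicle formations, swarms and sensor networks. Their agents are often simple devices, with limits on what they can transmit and store. Mean-field theory largely removes the need to transmit, since the average state of a large population can be predicted instead of measured. If the leader moves randomly, however, the prediction depends on its whole path.

This issue arises in the work of Baharloo, Arabneydi and Aghdam [1]. Their problem is posed for control laws $u^0_t=g^0_t(x^0_t)$ and $u^i_t=g^i_t(x^i_t,x^0_t)$, which use current states only. Their strategy, whose loss is $\mathcal O(1/n)$, also uses a process $z_t$ computed from $x^0_1,\ldots,x^0_{t-1}$. It therefore requires agents that can store $z_t$. Two questions follow: (i) can the centralized optimum be approached without this stored variable, and (ii) if so, at what rate?

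Filters of this kind are standard in mean-field models with a major agent [2] and in mean-field teams [3], [4]. The optimality gaps in [5], [6] concern populations with no major agent. Major-minor games without recall were recently studied in [7], where the equilibrium is shown to be affine under a small-gain condition. The observations there are exogenous, so actions cannot preserve information. Memoryless control of a single noisy plant is studied in [8], [9], with no population parameter.

In the present problem, the agents can use the leader's state as a storage medium. Some of its directions may escape the leader's own noise. The mean-field still disturbs them, but only at scale $n^{-1/2}$, so their capacity grows with the population. For Gaussian models with fully actuated followers, under Assumptions 1–4 below, we determine the least loss up to a factor $\log n$. Its exponent can be any rational number in $[0,1]$.

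Several ideas are borrowed. Signaling through a plant by quantization comes from Witsenhausen [10] and was developed in [11], [12]. Embedding information in small perturbations of an action appears in [13]. We also use modulo-lattice precoding [14] and random binning [15]. The lower bound compares a description rate with a channel capacity, as in [12], [16].

Section II states the problem. Section III defines the exponent and proves the two bounds. Section IV gives examples, and Section V concludes.

## II. Problem Formulation

### A. Notation

We write $\mathbb N_k=\{1,\ldots,k\}$ and $x_{a:b}=(x_a,\ldots,x_b)$. A pair $(x,y)$ is a stacked column, and $|\cdot|$ is the maximum norm. Matrices with no rows or no columns are allowed. The vector $[y]$ is $y$ rounded to the nearest integer vector, with ties rounded up, and $\{y\}=y-[y]$. Thus $|\{y\}|$ is the distance from $y$ to the integer lattice.

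Covariance, differential entropy and mutual information are denoted by $\operatorname{var}$, $h$ and $\mathsf I$. The positive constants $c$ and $C$, and those in $\mathcal O(\cdot)$, may change between occurrences. They depend on the model and the horizon, but not on $n$ or the strategy.

### B. Dynamics

The model is that of [1]. Agent $0$ is the leader, and there are $n\ge2$ followers. States lie in $\mathbb R^d$, actions lie in $\mathbb R^{d_u}$, and the horizon is $T\ge3$. With the mean-field $\bar x_t=\frac1n\sum_{i=1}^nx^i_t$,

$$
\begin{aligned}
x^0_{t+1}&=A^0_tx^0_t+B^0_tu^0_t+D^0_t\bar x_t+w^0_t,\\
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+D_t\bar x_t+E_tx^0_t+w^i_t,\qquad i\in\mathbb N_n.
\end{aligned}\tag{1}
$$

Other averages over the followers, such as $\bar u_t$ and $\bar w_t$, are denoted in the same way.

**Assumption 1.** The initial states and noises are mutually independent and Gaussian, and the noises have zero mean. Each follower has initial mean $\mu_x$, initial covariance $\Sigma_x\succ0$ and noise covariance $\Sigma_w\succ0$. The leader's covariances $\Sigma^0_0=\operatorname{var}(x^0_1)$ and $\Sigma^0_t=\operatorname{var}(w^0_t)$ may be singular. No model parameter depends on $n$.

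### C. Information structure

A *memoryless strategy* $\mathbf g$ is a collection of Borel control laws

$$
u^0_t=g^0_t(x^0_t),\qquad u^i_t=g^i_t(x^i_t,x^0_t),\tag{2}
$$

whose actions are square integrable. The laws may depend on $n$ and may differ between followers. Writing $\|x\|^2_Q=x^\top Qx$, the cost is

$$
\begin{aligned}
J_T(\mathbf g)=\mathbb E\sum_{t=1}^T\Big[&\|x^0_t\|^2_{Q^0_t}+\|\bar x_t-x^0_t\|^2_{F_t}+\|u^0_t\|^2_{R^0_t}+\frac1{2n^2}\sum_{i,j=1}^n\|x^i_t-x^j_t\|^2_{H_t}\\
&+\frac1n\sum_{i=1}^n\big(\|x^i_t\|^2_{Q_t}+\|x^i_t-x^0_t\|^2_{P_t}+\|u^i_t\|^2_{R_t}\big)\Big],
\end{aligned}
$$

with symmetric weights. Let $J_T^*$ be the optimal cost when every agent observes all states.

**Problem 1.** Find the rate, as $n\to\infty$, of the least loss

$$
\Delta_n:=\inf_{\mathbf g\ \text{memoryless}}J_T(\mathbf g)-J_T^*.
$$

### D. Main challenges and contributions

The first challenge is that a lower bound must cover every nonlinear way of storing information in the $n+1$ states. We obtain it from two entropy inequalities.

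The second challenge is interference. To write fine digits into $x^0_{t+1}$, the leader must account for the fine digits of $D^0_t\bar x_t$. Yet it has room to store only a much coarser estimate of $\bar x_t$. In our strategy the followers remove this obstacle. They steer the mean-field so that the estimation error stays close to a known finite set, and the code is chosen to tolerate that set.

## III. Main Results

Following [1], define $\bar B_t=\operatorname{diag}(B^0_t,B_t)$, $\bar R_t=\operatorname{diag}(R^0_t,R_t)$ and

$$
\bar A_t=\begin{bmatrix}A^0_t&D^0_t\\E_t&A_t+D_t\end{bmatrix},\qquad
\bar Q_t=\begin{bmatrix}Q^0_t+P_t+F_t&-P_t-F_t\\-P_t-F_t&Q_t+P_t+F_t\end{bmatrix}.
$$

**Assumption 2.** For all $t$, $Q_t+P_t+H_t\succeq0$, $\bar Q_t\succeq0$ and $\bar R_t\succ0$.

Starting from $\breve M_{T+1}=0$ and $\bar M_{T+1}=0$, the two Riccati equations are

$$
\begin{aligned}
\breve L_t&=-(R_t+B_t^\top\breve M_{t+1}B_t)^{-1}B_t^\top\breve M_{t+1}A_t,&
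\breve M_t&=Q_t+P_t+H_t+A_t^\top\breve M_{t+1}(A_t+B_t\breve L_t),\\
\bar L_t&=-(\bar R_t+\bar B_t^\top\bar M_{t+1}\bar B_t)^{-1}\bar B_t^\top\bar M_{t+1}\bar A_t,&
\bar M_t&=\bar Q_t+\bar A_t^\top\bar M_{t+1}(\bar A_t+\bar B_t\bar L_t).
\end{aligned}
$$

Both gains vanish at $t=T$. Denote blocks by superscripts, and put

$$
\Phi_t=\bar A_t+\bar B_t\bar L_t,\qquad K_t=\bar L^{2,2}_t-\breve L_t,\qquad G_t=A_t+B_t\breve L_t+D_t.
$$

The deviations of the actions from the centralized feedback are

$$
\eta^0_t=u^0_t-\bar L^{1,1}_tx^0_t-\bar L^{1,2}_t\bar x_t,\qquad
\eta^i_t=u^i_t-\breve L_tx^i_t-\bar L^{2,1}_tx^0_t-K_t\bar x_t.
$$

Averaging (1) gives

$$
(x^0_{t+1},\bar x_{t+1})=\Phi_t(x^0_t,\bar x_t)+\bar B_t(\eta^0_t,\bar\eta_t)+(w^0_t,\bar w_t).\tag{3}
$$

**Lemma 1.** Under Assumptions 1 and 2, any adapted square-integrable actions satisfy $c\,\mathcal D\le J_T-J_T^*\le C\,\mathcal D$, where

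$$
\mathcal D:=\sum_{t=1}^T\mathbb E\Big[|\eta^0_t|^2+\frac1n\sum_{i=1}^n|\eta^i_t|^2\Big].
$$

*Proof.* We use the decomposition of [1], [3]. With $\breve x^i_t=x^i_t-\bar x_t$ and $\breve u^i_t=u^i_t-\bar u_t$, the stage cost is

$$
\|(x^0_t,\bar x_t)\|^2_{\bar Q_t}+\|(u^0_t,\bar u_t)\|^2_{\bar R_t}+\frac1n\sum_i\big(\|\breve x^i_t\|^2_{Q_t+P_t+H_t}+\|\breve u^i_t\|^2_{R_t}\big).
$$

Also, $\breve x^i_{t+1}=A_t\breve x^i_t+B_t\breve u^i_t+w^i_t-\bar w_t$. Completing squares with the Riccati equations yields

$$
J_T-J_T^*=\sum_t\mathbb E\Big[\|(\eta^0_t,\bar\eta_t)\|^2_{\bar R_t+\bar B_t^\top\bar M_{t+1}\bar B_t}+\frac1n\sum_i\|\eta^i_t-\bar\eta_t\|^2_{R_t+B_t^\top\breve M_{t+1}B_t}\Big].
$$

The weights are positive definite and independent of $n$. ∎

The strategy of [1] replaces $\bar x_t$ in the centralized feedback by $z_t$, where $z_1=\mu_x$ and $z_{t+1}=\Phi^{2,1}_tx^0_t+\Phi^{2,2}_tz_t$. Then $\bar x_{t+1}-z_{t+1}=G_t(\bar x_t-z_t)+\bar w_t$, and Lemma 1 gives a loss of $\mathcal O(1/n)$. Any slower rate is therefore due to the lack of memory.

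To define the exponent, consider the optimal trajectory of the infinite population:

$$
(p_1,q_1)=(x^0_1,\mu_x),\qquad (p_{t+1},q_{t+1})=\Phi_t(p_t,q_t)+(w^0_t,0).\tag{4}
$$

Subtract $\mathbb Ep_t$ from the leader's state and $\mathbb Eq_t$ from each follower's state. Subtract the corresponding blocks of $\bar L_t\mathbb E(p_t,q_t)$ from the actions. This preserves (1), (2) and the deviations $\eta$. We may therefore assume that the initial states have zero mean, and we write $w^i_0:=x^i_1$ for $0\le i\le n$.

Let $\mathcal N_t=\operatorname{Im}\Sigma^0_t$. For each step $t\in\mathbb N_{T-2}$, define

$$
\mathcal U_t=\mathcal N_t+\operatorname{Im}B^0_t,\qquad \mathcal V_t=\mathcal U_t+A^0_t\mathcal N_{t-1},
$$

and the four integers

$$
\begin{aligned}
a_t&=\dim\mathcal U_t-\dim\mathcal N_t,& r_t&=\operatorname{rank}\operatorname{var}(q_{t+1}\mid p_{t+1}),\\
b_t&=d-\dim\mathcal V_t,& s_t&=\operatorname{rank}\operatorname{var}(q_{t+1}\mid p_{t+1},w^0_{0:t-2}).
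\end{aligned}
$$

Note that $s_t\le r_t$ and $s_1=r_1$. Call step $t$ *noisy* if $\mathcal N_t+\operatorname{Im}D^0_t=\mathbb R^d$, and *clean* otherwise. Define

$$
\boxed{\ \theta:=\min_{t\ \text{noisy}}\ \min\Big(\frac{a_t}{a_t+s_t},\ \frac{a_t+b_t}{a_t+b_t+r_t}\Big)\ }\tag{5}
$$

where $0/0$ and an empty minimum both equal $1$.

**Remark 1.** At time $t+1$ the agents lack $r_t$ coordinates of the mean-field. The leader can write in $a_t$ directions that avoid its own noise. The followers can write in $b_t$ further directions through $D^0_t$. They must act one step earlier, when $s_t$ of the missing coordinates are not yet known. Heuristically, a perturbation of size $\lambda$ costs $\lambda^2$ and carries $\log(\lambda\sqrt n)$ nats per direction. Accuracy $\lambda$ requires $\log(1/\lambda)$ nats per coordinate. Balancing these amounts gives (5).

The lower bound uses the first of the next two assumptions, and the upper bound uses the second.

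**Assumption 3.** For $t\in\mathbb N_{T-1}$, the matrix $\mathbf K_t=\begin{bmatrix}\bar L^{1,2}_t\\K_t\end{bmatrix}$ has rank $d$.

**Assumption 4.** For $t\in\mathbb N_{T-2}$, the matrices $B_t$ and $\begin{bmatrix}\Sigma^0_t&B^0_t&D^0_t\end{bmatrix}$ have rank $d$.

Assumption 3 says that the centralized feedback uses every coordinate of the mean-field. Assumption 4 requires fully actuated followers, but allows an underactuated leader.

### A. Lower bound

Let Assumptions 1–3 hold. Fix a memoryless strategy and put $\varepsilon=(\mathcal D+1/n)^{1/2}$.

**Lemma 2.** We have $\mathcal D\ge c\varepsilon^2$. If $\varepsilon\le1$, there are a follower $i$ and functions $\hat q_t$ of $(x^0_t,x^i_t)$ such that, for $t\in\mathbb N_{T-1}$,

$$
\mathbb E|x^0_t-p_t|^2+\mathbb E|\hat q_t-q_t|^2\le C\varepsilon^2,\qquad \mathbb E|x^i_t|^2\le C.\tag{6}
$$

These functions are affine if the strategy is affine.

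*Proof.* Choose $i$ with $\sum_t\mathbb E|\eta^i_t|^2\le\mathcal D$. With $\mathbf K_t^\dagger$ a left inverse of $\mathbf K_t$, let

$$
\hat q_t=\mathbf K_t^\dagger\big(u^0_t-\bar L^{1,1}_tx^0_t,\ u^i_t-\breve L_tx^i_t-\bar L^{2,1}_tx^0_t\big)=\bar x_t+\mathbf K_t^\dagger(\eta^0_t,\eta^i_t).
$$

Then $\mathbb E|\hat q_t-\bar x_t|^2\le C\mathcal D$. Since $\operatorname{var}(\bar x_1\mid x^0_1,x^i_1)=(n-1)\Sigma_x/n^2$, we get $\mathcal D\ge c/n$, which is the first claim.

Subtracting (4) from (3) gives $\mathbb E|(x^0_t,\bar x_t)-(p_t,q_t)|^2\le C\varepsilon^2$. This proves the first bound in (6). The second follows from

$$
x^i_{t+1}=(A_t+B_t\breve L_t)x^i_t+\Phi^{2,1}_tx^0_t+(D_t+B_tK_t)\bar x_t+B_t\eta^i_t+w^i_t.\qquad∎
$$

**Lemma 3.** If $\varepsilon\le1$ and step $t$ is noisy, then

$$
\rho\log(1/\varepsilon)\le m\log(\varepsilon\sqrt n)+C\tag{7}
$$

for both $(\rho,m)=(r_t,a_t+b_t)$ and $(\rho,m)=(s_t,a_t)$.

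*Proof.* We use the chain rule and the fact that conditioning reduces entropy. We also use the Gaussian bound: a vector $y\in\mathbb R^k$ with $\mathbb E|y|^2\le Cv^2$ has $h(y)\le k\log v+C$ [17].

Let $\mathcal F$ be generated by $w^j_{0:t-2}$, $0\le j\le n$. It determines all states and actions up to time $t-1$, and it is trivial if $t=1$. Let $\mathcal H$ be the trivial $\sigma$-field for the first pair $(\rho,m)$, and let $\mathcal H=\mathcal F$ for the second. Introduce

$$
\tilde p=p_{t+1}+\varepsilon\nu,\qquad \tilde q=q_{t+1}+\varepsilon\nu',
$$

where $\nu,\nu'$ are standard Gaussian vectors independent of each other and of the system.

*Step 1: the information required.* The matrix $\operatorname{var}(q_{t+1}\mid p_{t+1},\mathcal H)$ has rank $\rho$ and does not depend on $n$. Hence

$$
h(\tilde q\mid\tilde p,\mathcal H)\ge h(\tilde q\mid p_{t+1},\nu,\mathcal H)\ge(d-\rho)\log\varepsilon-C.
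$$

By (6), $h(\tilde q-\hat q_{t+1})\le d\log\varepsilon+C$. Therefore

$$
\mathsf I(\tilde q;x^0_{t+1},x^i_{t+1}\mid\tilde p,\mathcal H)\ge\rho\log(1/\varepsilon)-C.\tag{8}
$$

*Step 2: the follower's state.* The noise $w^i_t$ is independent of $(\tilde p,\tilde q,\mathcal H,x^0_{t+1},x^i_{t+1}-w^i_t)$. By (6),

$$
\mathsf I(\tilde q;x^i_{t+1}\mid x^0_{t+1},\tilde p,\mathcal H)\le h(x^i_{t+1})-h(w^i_t)\le C.\tag{9}
$$

*Step 3: the leader's state.* For some $\mathcal F$-measurable vectors $f$ and $f'$,

$$
x^0_{t+1}=f+A^0_tw^0_{t-1}+B^0_tg^0_t(f'+w^0_{t-1})+D^0_t\bar w_{t-1}+w^0_t.\tag{10}
$$

Let $y_1,y_2,y_3,y_4$ be orthonormal coordinates of $x^0_{t+1}$ in the subspaces

$$
\mathcal N_t,\qquad \mathcal U_t\cap\mathcal N_t^\perp,\qquad \mathcal V_t\cap\mathcal U_t^\perp,\qquad \mathcal V_t^\perp.
$$

Write their dimensions as $d_1,a_t,d_3,b_t$. Since the step is noisy, the projection of $D^0_t\bar w_{t-1}$ on $\mathcal N_t^\perp$ has covariance $1/n$ times a fixed positive definite matrix.

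Given $\mathcal F$, the vector $y_4$ is a constant plus a projection of $D^0_t\bar w_{t-1}$. Thus $h(y_4\mid\mathcal F)\le b_t\log n^{-1/2}+C$. Use this bound for $y_4$ when $\mathcal H=\mathcal F$, and use $\mathbb E|x^0_{t+1}-\tilde p|^2\le C\varepsilon^2$ in all other cases. This gives

$$
h(x^0_{t+1}\mid\tilde p,\mathcal H)\le d\log\varepsilon-(a_t+b_t-m)\log(\varepsilon\sqrt n)+C.\tag{11}
$$

Now condition on $(\mathcal F,\tilde p,\tilde q)$. The pair $(w^0_{t-1},w^0_t)$ is then Gaussian on $\mathcal N_{t-1}\times\mathcal N_t$, with inverse covariance at most $C\varepsilon^{-2}I$. It can thus be represented as $c\varepsilon(\omega,\omega')$ plus an independent Gaussian vector, where $(\omega,\omega')$ is standard Gaussian on that space. Condition on this other summand too, and write $h'$ for the resulting entropy. The vector $\bar w_{t-1}$ keeps its law and is independent of $(\omega,\omega')$. By (10),

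$$
\begin{aligned}
h'(y_4)&\ge b_t\log n^{-1/2}-C,\\
h'(y_3\mid y_4)&\ge h'(y_3\mid\bar w_{t-1})\ge d_3\log\varepsilon-C,\\
h'(y_2\mid y_3,y_4)&\ge h'(y_2\mid y_3,y_4,\omega)\ge a_t\log n^{-1/2}-C,\\
h'(y_1\mid y_2,y_3,y_4)&\ge h'(y_1\mid\omega,\bar w_{t-1})\ge d_1\log\varepsilon-C.
\end{aligned}
$$

The second line holds because the leader's action does not enter $y_3$, and $A^0_t\mathcal N_{t-1}$ projects onto $\mathcal V_t\cap\mathcal U_t^\perp$. For the third, fixing $\omega$ makes $(y_2,y_3,y_4)$ a constant plus the projection of $D^0_t\bar w_{t-1}$. Adding the four lines yields

$$
h(x^0_{t+1}\mid\tilde p,\tilde q,\mathcal H)\ge d\log\varepsilon-(a_t+b_t)\log(\varepsilon\sqrt n)-C.
$$

Together with (11), this gives $\mathsf I(\tilde q;x^0_{t+1}\mid\tilde p,\mathcal H)\le m\log(\varepsilon\sqrt n)+C$. Adding (9) and comparing with (8) proves (7). ∎

**Theorem 1.** Let Assumptions 1–3 hold.

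1. For all $n\ge2$, $\Delta_n\ge cn^{-\theta}$.
2. Suppose that $r_t>0$ and $\operatorname{var}(p_{t+1})\succ0$ for some $t\in\mathbb N_{T-2}$. Then every affine memoryless strategy has $J_T-J_T^*\ge c$, for all $n\ge2$.

*Proof.* By Lemmas 1 and 2, the loss is at least $c\varepsilon^2$. We may assume $\varepsilon\le1$. If $m+\rho>0$, inequality (7) gives $\varepsilon^2\ge cn^{-m/(m+\rho)}$. Since also $\varepsilon^2\ge1/n$, part 1 follows.

For part 2, write $\hat q_{t+1}=\alpha x^0_{t+1}+\beta x^i_{t+1}+\gamma$. The term $\beta w^i_t$ is independent of the rest of $\hat q_{t+1}-q_{t+1}$, so $|\beta|\le C\varepsilon$. Then (6) implies

$$
\mathbb E|\alpha p_{t+1}+\gamma-q_{t+1}|^2\le C(1+|\alpha|)^2\varepsilon^2.
$$

Let $\alpha_*p_{t+1}=\mathbb E[q_{t+1}\mid p_{t+1}]$. By orthogonality, the left side is at least

$$
c\big(|\alpha-\alpha_*|^2+\operatorname{Tr}\operatorname{var}(q_{t+1}\mid p_{t+1})\big)\ge c(1+|\alpha|)^2.
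$$

Hence $\varepsilon\ge c$. ∎

### B. A memoryless strategy

Let Assumptions 1, 2 and 4 hold. The next lemma identifies the message to be stored.

**Lemma 4.** For $t\in\mathbb N_{T-2}$, there are matrices $\Gamma_t$, $U_t$ and $\Xi_t$, the last with $r_t$ rows, such that almost surely

$$
q_{t+1}=\Gamma_tp_{t+1}+U_t\Xi_t(p_t,q_t).\tag{12}
$$

Moreover, $\Gamma_t\mathcal N_t=0$, and the last $r_t-s_t$ rows of $\Xi_t$ vanish on $\mathcal N_{t-1}\times\{0\}$.

*Proof.* The kernels of the conditional covariances defining $r_t$ and $s_t$ are nested. Choose a basis of row vectors $\alpha_1,\ldots,\alpha_d$ in which those with index above $r_t$ span the first kernel, and those with index above $s_t$ span the second.

For jointly Gaussian centered variables, zero conditional variance means linear dependence on the conditioning variables. We can therefore choose rows $\gamma_l$ so that $\xi_l:=\alpha_lq_{t+1}-\gamma_lp_{t+1}$ vanishes for $l>r_t$ and depends only on $w^0_{0:t-2}$ for $s_t<l\le r_t$. For $l\le s_t$, take $\gamma_l=0$.

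Neither $\xi_l$ nor $q_{t+1}$ depends on $w^0_t$. Hence $\gamma_l\mathcal N_t=0$ and

$$
\xi_l=\begin{bmatrix}-\gamma_l&\alpha_l\end{bmatrix}\Phi_t(p_t,q_t).
$$

Let the coefficient rows with $l\le r_t$ form $\Xi_t$. Solving for $q_{t+1}$ gives (12). Finally, $\xi_l$ does not depend on $w^0_{t-1}$ if $l>s_t$, and this noise enters $(p_t,q_t)$ as the summand $(w^0_{t-1},0)$. ∎

We next construct the code. Fix integers $a,b\ge0$, $r\ge s\ge0$ and $N,\ell\ge1$. Fix also $\delta\ge0$ and a finite set $O\subset\mathbb R^{a+b}$. Split vectors $j\in\mathbb Z^r$ as $(j',j'')\in\mathbb Z^s\times\mathbb Z^{r-s}$.

Given $X'\in[0,1]^{a\times r}$ and $X''\in[0,1]^{b\times(r-s)}$, say that $j$ *explains* $y\in\mathbb R^{a+b}$ if $|j|\le N$ and

$$
\big|\{y-(X'j,\ X''(j''+e))-o\}\big|\le\delta
$$

for some $o\in O$ and some integer vector $e$ with $|e|\le\ell$.

**Lemma 5.** Suppose, with $0^0=1$, that

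$$
(\#O)^2(4\ell+1)^r\Big(\mathbf 1_{r>0}(5N)^r(4\delta)^{a+b}+\mathbf 1_{s>0}(5N)^s(4\delta)^a\Big)<1.\tag{13}
$$

Then $X'$ and $X''$ can be chosen so that any two vectors explaining the same $y$ are within distance $2\ell$.

*Proof.* Suppose two explanations are farther apart. Subtracting them gives integer vectors $j,e$ and points $o_1,o_2\in O$ with

$$
2\ell<|j|\le2N,\qquad |e|\le2\ell,\qquad \big|\{(X'j,\ X''(j''+e))+o_1-o_2\}\big|\le2\delta.
$$

Draw the entries of $X'$ and $X''$ independently and uniformly from $[0,1]$. A random row times a nonzero integer vector is uniform modulo $1$.

If $j''+e\ne0$, the last inequality has probability at most $(4\delta)^{a+b}$. There are at most $(5N)^r$ choices of $j$.

If $j''+e=0$, then $|j''|\le2\ell$, so $j'\ne0$ and $s>0$. The probability is at most $(4\delta)^a$. For each $e$ there are at most $(5N)^s$ choices of $j$.

Summing over $j,e,o_1,o_2$ bounds the probability of failure by the left side of (13). ∎

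The associated decoder $\operatorname{dec}(y)$ returns the lexicographically first vector explaining $y$, or zero if there is none.

The directions used for storage are the rows of two matrices $\Pi'_t$ and $\Pi''_t$, chosen as follows.

- At a noisy step $t\ge2$, their rows are bases of $\mathcal U_t\cap\mathcal N_t^\perp$ and $\mathcal V_t^\perp$, respectively.
- If step $1$ is noisy, $\Pi'_1$ is chosen in the same way and $\Pi''_1$ is empty.
- At a clean step, $\Pi'_t$ is one nonzero row annihilating $\mathcal N_t+\operatorname{Im}D^0_t$, and $\Pi''_t$ is empty.

Let $\Pi_t$ stack the two matrices. At a noisy step, $\Pi'_tB^0_t$ and $\Pi_tD^0_t$ are surjective. At a clean step, $\Pi'_tB^0_t\ne0$ by Assumption 4. In every case there are matrices $W_t,V_t$ with

$$
\begin{gathered}
\Pi'_tB^0_tW_t=I,\qquad \Pi'_tD^0_tV_t=0,\qquad \Pi''_tD^0_tV_t=I,\\
\Pi_t\mathcal N_t=0,\qquad \Pi''_tB^0_t=0,\qquad \Pi''_tA^0_t\mathcal N_{t-1}=0.
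\end{gathered}\tag{14}
$$

Fix a scale $\lambda>0$. For each step, take a code $(X'_t,X''_t,\operatorname{dec}_t)$ with $(r,s)=(r_t,s_t)$, where $a$ and $b$ are the numbers of rows of $\Pi'_t$ and $\Pi''_t$. Starting from $\phi_1\equiv0$, define for $t\in\mathbb N_{T-2}$

$$
j_t(x)=\big[\Xi_t(x,\phi_t(x))/\lambda\big],\tag{15}
$$

$$
\psi_t(x)=\phi_t(x)+\lambda V_t\big\{X''_tj''_t(x)-\Pi''_t(A^0_tx+D^0_t\phi_t(x))/\lambda\big\},\tag{16}
$$

$$
g^0_t(x)=\bar L^{1,1}_tx+\bar L^{1,2}_t\psi_t(x)+\lambda W_t\big\{X'_tj_t(x)-\Pi'_t(\Phi^{1,1}_tx+\Phi^{1,2}_t\psi_t(x))/\lambda\big\},\tag{17}
$$

$$
f_t(x)=A^0_tx+B^0_tg^0_t(x)+D^0_t\psi_t(x),\tag{18}
$$

$$
\phi_{t+1}(x)=\Gamma_tx+\lambda U_t\operatorname{dec}_t(\Pi_tx/\lambda).\tag{19}
$$

Here $\phi_t$ reads the stored estimate, and $j_t$ is the next message. The function $\psi_t$ is the intended value of the mean-field, and $f_t$ predicts the leader's next state.

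The leader uses (17). With $B_t^\dagger$ a right inverse of $B_t$, every follower uses

$$
g^i_t(y,x)=\breve L_ty+\bar L^{2,1}_tx+K_t\psi_t(x)+B_t^\dagger\big(\psi_{t+1}(f_t(x))-\Phi^{2,1}_tx-\Phi^{2,2}_t\psi_t(x)\big).\tag{20}
$$

At time $T-1$, use (16), (17) and (20) without their last terms. At time $T$, all actions are zero. This strategy has the form (2).

Three properties follow from the definitions. First, (14) and (16)–(18) give

$$
\Pi_tf_t(x)/\lambda\equiv(X'_tj_t(x),\ X''_tj''_t(x))\pmod 1.\tag{21}
$$

Second, by Lemma 4 and (14), the functions $\phi_t$, $j''_t$ and $\psi_t$ are invariant under translation by $\mathcal N_{t-1}$. Third, with $\zeta_t:=\bar x_t-\psi_t(x^0_t)$, substitution in (1) gives

$$
\begin{aligned}
x^0_{t+1}&=f_t(x^0_t)+D^0_t\zeta_t+w^0_t,\\
\bar x_{t+1}&=\psi_{t+1}(f_t(x^0_t))+G_t\zeta_t+\bar w_t.
\end{aligned}\tag{22}
$$

Suppose that $0<\theta<1$. For a parameter $\kappa\ge1$, put

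$$
\sigma=\sqrt{(\log n)/n},\qquad \lambda=\kappa\,n^{-\theta/2}\sqrt{\log n}.
$$

Take $n$ large enough that $\lambda\le1$, and note that $\sigma\le\lambda$. Let $\mathcal E$ be the event that $|\bar w_{t-1}|\le C_0\sigma$ and $|(p_t,q_t)|\le C_0\sqrt{\log n}$ for all $t\in\mathbb N_T$. Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le Cn^{-2}$ for a large fixed $C_0$.

**Lemma 6.** There are integers $\ell_t$, independent of $n$ and $\kappa$, with the following property. If $\kappa$ is a sufficiently large constant, the codes can be chosen so that, almost surely on $\mathcal E$ and for $t\in\mathbb N_{T-1}$,

$$
|x^0_t-p_t|+|\phi_t(x^0_t)-q_t|\le\ell_t\lambda,\tag{23}
$$

$$
\zeta_t=\lambda\big(o+V_t(X''_te+e')\big)+\xi.\tag{24}
$$

In (24), $|\xi|\le\ell_t\sigma$, the vectors $e,e'$ are integer with norm at most $\ell_t$, and $o$ belongs to a deterministic set $\mathcal S_t$. This set has at most $\ell_t$ points, each of norm at most $\ell_t$, and does not depend on the codes of steps $t$ and later. The $V_t$ term is absent for $t=T-1$.

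*Proof.* Constants in this proof are independent of $\kappa$ and of the codes. We choose the codes in order, and show that (23) and (24) hold at time $t$ whatever codes are chosen from step $t$ onward. At $t=1$ we have $x^0_1=p_1$, $\phi_1=\psi_1=0$ and $\zeta_1=\bar w_0$. So we take $\mathcal S_1=\{0\}$.

Assume the claim at time $t\le T-2$. In particular, $\zeta_t=\mathcal O(\lambda)$ and $\psi_t(x^0_t)=q_t+\mathcal O(\lambda)$. Write

$$
j=j_t(x^0_t),\qquad f=f_t(x^0_t),\qquad f'=f+D^0_t\zeta_t,
$$

so that $x^0_{t+1}=f'+w^0_t$.

*Step 1: choice of the code.* By (15) and (23), $|j|\le N$, where $N=\lceil C\sqrt{\log n}/\lambda\rceil$. By (14), (21) and (24),

$$
\Pi_tf'/\lambda\equiv\big(X'_tj,\ X''_t(j''+e)\big)+\Pi_tD^0_to+\Pi_tD^0_t\xi/\lambda\pmod1.
$$

Take $\ell=\ell_t$ and $O=\Pi_tD^0_t\mathcal S_t\cup\{0\}$. Take $\delta=C\sigma/\lambda$ at a noisy step and $\delta=0$ at a clean step. Then $j$ explains both $\Pi_tf/\lambda$ and $\Pi_tf'/\lambda$. None of these parameters depends on $X'_t$ or $X''_t$.

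At a clean step, the left side of (13) is zero. At a noisy step,

$$
N\le Cn^{\theta/2}/\kappa,\qquad \delta\le Cn^{-(1-\theta)/2}/\kappa.
$$

Definition (5) gives $s\theta\le a(1-\theta)$ and $r\theta\le(a+b)(1-\theta)$. This includes step $1$, where $b=0$ but $r=s$. The left side of (13) is therefore at most $C/\kappa$.

For large $\kappa$, Lemma 5 supplies a code such that

$$
k=\operatorname{dec}_t(\Pi_tf/\lambda)\quad\text{and}\quad k'=\operatorname{dec}_t(\Pi_tf'/\lambda)
$$

are both within $2\ell_t$ of $j$.

*Step 2: proof of (23).* By (17) and (18), $f=\Phi^{1,1}_tp_t+\Phi^{1,2}_tq_t+\mathcal O(\lambda)$. Thus $x^0_{t+1}=p_{t+1}+\mathcal O(\lambda)$. Also, $\Pi_tx^0_{t+1}=\Pi_tf'$ and $\lambda k'=\Xi_t(p_t,q_t)+\mathcal O(\lambda)$. Equations (12) and (19) give $\phi_{t+1}(x^0_{t+1})=q_{t+1}+\mathcal O(\lambda)$.

*Step 3: proof of (24).* By (22) and the invariance of $\psi_{t+1}$ under $\mathcal N_t$,

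$$
\zeta_{t+1}=G_t\zeta_t+\bar w_t+\psi_{t+1}(f)-\psi_{t+1}(f').\tag{25}
$$

Let $l(x)$ be the integer vector obtained by rounding the expression inside the braces of (16) at time $t+1$. Substituting (19) in (16) gives

$$
\psi_{t+1}(x)=\Lambda x+\lambda\Lambda'\operatorname{dec}_t(\Pi_tx/\lambda)+\lambda V_{t+1}\big(X''_{t+1}j''_{t+1}(x)-l(x)\big).
$$

Here $\Lambda$ and $\Lambda'$ depend only on the model, and the last term is absent if $t+1=T-1$.

We have $f-f'=\mathcal O(\lambda)$ and $|k-k'|\le4\ell_t$, so $\phi_{t+1}(f)-\phi_{t+1}(f')=\mathcal O(\lambda)$. Consequently, the integer vectors $\tilde e=j''_{t+1}(f)-j''_{t+1}(f')$ and $\tilde e'=l(f')-l(f)$ are $\mathcal O(1)$. This holds for every $X''_{t+1}$ with entries in $[0,1]$. Equation (25) becomes

$$
\zeta_{t+1}=(G_t-\Lambda D^0_t)\zeta_t+\bar w_t+\lambda\Lambda'(k-k')+\lambda V_{t+1}(X''_{t+1}\tilde e+\tilde e').
$$

Inserting (24) gives the required form, with remainder $(G_t-\Lambda D^0_t)\xi+\bar w_t=\mathcal O(\sigma)$. The set $\mathcal S_{t+1}$ consists of the points

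$$
(G_t-\Lambda D^0_t)\big(o+V_t(X''_te+e')\big)+\Lambda'e'',
$$

where $o\in\mathcal S_t$ and $e,e',e''$ are integer vectors of norm at most $4\ell_t$. Its size and radius are bounded, and it involves no later code. Choosing $\ell_{t+1}$ large enough completes the induction. ∎

**Theorem 2.** Under Assumptions 1, 2 and 4, $\Delta_n\le Cn^{-\theta}\log n$ for all $n\ge2$. The logarithm can be omitted if $\theta\in\{0,1\}$. These bounds are achieved with a common control law for all followers.

*Proof.* The zero strategy has bounded $\mathcal D$. This covers $\theta=0$, as well as any finite set of values of $n$.

Suppose $0<\theta<1$, and use the codes of Lemma 6. On $\mathcal E$, equations (23)–(25) show that $\psi_{t+1}(f_t(x^0_t))=q_{t+1}+\mathcal O(\lambda)$. The last term of (20) is thus $\mathcal O(\lambda)$. Hence, for $t\le T-1$,

$$
\eta^0_t=-\bar L^{1,2}_t\zeta_t+\mathcal O(\lambda)=\mathcal O(\lambda),\qquad
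\eta^i_t=-K_t\zeta_t+\mathcal O(\lambda)=\mathcal O(\lambda).
$$

The deviations at time $T$ vanish.

For every input, $\lambda|\operatorname{dec}_t|\le C\sqrt{\log n}$. So $\phi_t$, $\psi_t$, $g^0_t$ and $f_t$ are bounded by $C(|x|+\sqrt{\log n})$. By (22), the fourth moments of $x^0_t$, $\bar x_t$ and the deviations are $\mathcal O(\log^2n)$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C(\log n)/n$ to $\mathcal D$. Therefore $\mathcal D\le C\lambda^2$, and Lemma 1 gives the bound.

If $\theta=1$, every noisy step has $r_t=0$. Take $\lambda=n^{-1/2}$. Omit the last terms of (16) and (20), and omit the last term of (17) at noisy steps. At a clean step, choose $X'_t$ so that its entries and $1$ are linearly independent over the rationals. The congruence $\Pi_tx^0_{t+1}/\lambda\equiv X'_tj_t(x^0_t)\pmod1$ then determines $j_t(x^0_t)$, and we let the decoder return it. At every step,

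$$
\phi_{t+1}(x^0_{t+1})=\Gamma_tx^0_{t+1}+U_t\Xi_t(x^0_t,\phi_t(x^0_t))+\mathcal O(\lambda).
$$

By (3), (4) and (12), the errors $x^0_t-p_t$, $\bar x_t-q_t$ and $\phi_t(x^0_t)-q_t$ obey a fixed linear recursion. Its inputs are the $\bar w_t$ and terms of order $\lambda$. Hence $\mathcal D\le C/n$. ∎

### C. Solution of Problem 1

Theorems 1 and 2 together give the main result.

**Theorem 3.** Under Assumptions 1–4, with $\theta$ given by (5),

$$
c\,n^{-\theta}\le\Delta_n\le C\,n^{-\theta}\log n,\qquad n\ge2.
$$

Moreover, $\Delta_n\to0$ if and only if $\theta>0$, and $\Delta_n=\mathcal O(1/n)$ if and only if $\theta=1$.

**Corollary 1.** Let Assumptions 1–3 hold.

1. If $\Sigma^0_t\succ0$ and $q_{t+1}$ is not deterministic for some $t\in\mathbb N_{T-2}$, then $\Delta_n\ge c$.
2. Suppose that $B_t$, $B^0_t$ and $D^0_t$ have rank $d$, and $\Sigma^0_t$ has rank $k$, for all $t\in\mathbb N_{T-2}$. Suppose also that $\operatorname{var}(p_t,q_t)\succ0$ for some $t\le T-1$. Then Theorem 3 holds with
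$$
\theta=\frac{d-k}{2d-k},
$$
and every affine memoryless strategy loses at least $c$.

*Proof.* In part 1, step $t$ is noisy and $a_t=b_t=0$. If $r_t$ were zero, Lemma 4 would give $\Gamma_t=0$ and $q_{t+1}=0$. So $r_t>0$ and $\theta=0$.

In part 2, Assumption 4 holds and every step is noisy. We have $a_t=d-k$, $b_t=0$ and $\max_tr_t=d$, which gives the formula. The last claim is part 2 of Theorem 1. ∎

**Remark 2.** If $K_t$ itself has rank $d$ for $t\in\mathbb N_{T-1}$, giving memory to the leader alone does not improve the exponent in Theorem 3. Indeed, $\hat q_t$ can then be formed without $u^0_t$. The leader's action in (10) remains a function of $\mathcal F$ and $w^0_{t-1}$, so Lemma 3 is unchanged.

## IV. Examples

The first three examples are built from the following network. The leader is a chain of $d$ integrators, with $A^0_t=I+S$, where $Se_1=0$ and $Se_l=e_{l-1}$ for the standard basis. It starts at $x^0_1=0$ and has noise covariance $e_de_d^\top$. The other parameters are

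$$
A_t=B_t=D^0_t=E_t=H_t=R_t=R^0_t=\Sigma_x=\Sigma_w=I,
$$

$$
D_t=Q_t=Q^0_t=F_t=0,\qquad P_t=\tau I,\quad\tau\ge0.
$$

First take $\tau=0$. Then $\bar L_t=0$, and $K_t=-\breve L_t$ is a positive multiple of $I$ for $t<T$. Moreover,

$$
\Phi_t-I=\begin{bmatrix}S&I\\I&0\end{bmatrix}.
$$

A left eigenvector $\begin{bmatrix}\alpha&\beta\end{bmatrix}$ with eigenvalue $\chi$ satisfies $\alpha S+\beta=\chi\alpha$ and $\alpha=\chi\beta$. So $\alpha$ is a nonzero left eigenvector of $S$, which implies $\alpha e_d\ne0$. By the Hautus test, (4) is controllable from the scalar noise.

The upper left block of $(\Phi_t-I)^l$ is a monic polynomial of degree $l$ in $S$. Thus $\operatorname{var}(p_{t+1})$ has rank $\min(t,d)$, and

$$
r_t=\min(t,2d)-\min(t,d).\tag{26}
$$

If $T\ge2d+2$, the determinants of $K_1,\ldots,K_{T-1}$ and $\operatorname{var}(p_{T-1},q_{T-1})$ are nonzero at $\tau=0$. They are rational functions of $\tau$, so they are nonzero for all but finitely many $\tau\ge0$. Examples 1 and 2 use such $T$ and $\tau$.

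**Example 1 (the leader stores the estimate).** Let $B^0_t=I$. Corollary 1 gives $\theta=(d-1)/(2d-1)$. For a double integrator,

$$
c\,n^{-1/3}\le\Delta_n\le C\,n^{-1/3}\log n.
$$

**Example 2 (the followers store it through the leader).** Let $d\ge2$ and $B^0_t=e_de_d^\top$. The leader's only actuator is masked by its noise, so $a_t=0$. Given the earlier noises, $p_{t+1}$ modulo $\mathcal N_t$ determines $w^0_{t-1}$, so $s_t=0$. Also, $b_t=d-2$ for $t\ge2$ and $\max_tr_t=d$. Hence $\theta=(d-2)/(2d-2)$. For a double integrator the loss no longer tends to zero. For a triple integrator,

$$
c\,n^{-1/4}\le\Delta_n\le C\,n^{-1/4}\log n.
$$

In both examples, affine memoryless strategies lose at least a constant by Theorem 1. The strategy of [1], with its stored variable, loses $\mathcal O(1/n)$.

**Example 3 (every rational exponent).** Take $\tau=0$ and $B^0_t=I$. Fix integers $a,r\ge0$, not both zero. If $r\le a+1$, use one chain of length $a+1$ and horizon $T=a+r+3$. By (26), $\theta=a/(a+r)$.

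If $r>a+1$, take the direct sum of that network with $r-a-1$ independent copies of the network with $d=1$, and let $T=2r+2$. The total dimension is $r$ and the leader's noise has rank $r-a$. Corollary 1 again gives $\theta=a/(a+r)$.

**Example 4 (the first example of [1]).** That network is scalar, with $T=40$ and nondegenerate Gaussian noises. Two steps of the Riccati recursion give $\bar L^{1,2}_{39}\approx0.07$ and $\Phi^{2,1}_{38}\approx0.33$. Thus $\mathbf K_{39}\ne0$, $r_{38}=1$ and $a_{38}=b_{38}=0$.

The followers' initial states are uniform in that example. However, the proof of Lemma 3 at step $38$ needs only that they are i.i.d. with finite variance, and it needs Assumption 3 only at time $39$. It gives $\varepsilon\ge c$, so $\liminf_n\Delta_n>0$. Memory is therefore necessary to approach the centralized optimum in that example.

## V. Conclusions

We studied a leader-follower mean-field team whose agents use only current states. For Gaussian models with fully actuated followers, under Assumptions 1–4, the least loss has the exponent $\theta$ in (5). A nonlinear strategy achieves this exponent by keeping the mean-field estimate in the leader's state. Affine strategies can fail to converge even when $\theta>0$.

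For $0<\theta<1$, we have not determined whether the factor $\log n$ is necessary. The constants depend on the horizon, and the decoder searches a set whose size is polynomial in $n$. Natural next problems are the infinite horizon, efficient decoding, and underactuated followers, who cannot steer the mean-field as (20) requires.
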